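# Learning Binary Latent Variable Models without Rigidity: Unknown Exclusions and Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many latent variable models, some binary hidden units exclude or imply others. One such constraint already violates the rigidity condition behind the tensor eigenpair method of Jaffe, Weiss, Carmi, Kluger and Nadler, and a system of them can create exponentially many spurious binary units. We ask what can be learned when the units obey an arbitrary, unknown system of pairwise constraints. Our non-degeneracy condition is automatic when all allowed states occur. Under it, two models have the same distribution exactly when they are related by elementary moves that we call slides. This gives a necessary and sufficient graph criterion for identifiability. We also recover the model, up to slides, from four moments, with polynomial time and sample size at any level of Gaussian noise. With constraints on three units at a time, the problem is NP-hard.

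## 1 Introduction

We study the binary latent variable model

$$x=b+W^\top h+\sigma\xi. \tag{1}$$

The hidden vector $h\in\{0,1\}^d$ has an unknown law $P_h$, the matrix $W\in\mathbb R^{d\times m}$ has rank $d$, and $\xi\sim\mathcal N(0,I_m)$ is independent of $h$. This is the model of Jaffe et al. [12], with their always-on unit written as a bias $b$. The task is to estimate $(b,W)$ from $n$ independent samples. We take $\sigma$ to be known.

Hidden units often obey logical constraints. Two values of a categorical attribute exclude each other, and a subtype implies its type [7, 9]. The guarantees of [12], like those of Slawski et al. [18], assume *rigidity*: the only nonzero binary linear combinations of the units are the units themselves. If $h_i$ and $h_j$ are exclusive, however, then $h_i+h_j$ is binary. If $h_j\le h_i$, then $h_i-h_j$ is binary. Every such combination gives an eigenpair of the whitened moment tensor and passes the filter of [12]. Among $k$ mutually exclusive units, $2^k-1$ candidates pass.

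Polynomial-time methods are known at two extremes. When all pairs are exclusive, (1) is a Gaussian mixture and orthogonal tensor decomposition applies [1, 11]. When the units and all their pairwise products are linearly independent, so that no pair is constrained, one can use the algebraic method of van der Veen [20] or the semidefinite method of Kueng and Tropp [15]. Other work starts from the mixture values or cluster centers [3, 19, 21], of which there may be exponentially many. For an arbitrary unknown pattern of constraints, we know of no identifiability criterion and no efficient algorithm for (1).

**An approach through categorical subspaces.** Say that two units *cross* if they take all four pairs of values. We assume that the binary and pairwise constraints account for all quadratic relations among the units, and prove three results.

1. All ambiguity in the model is generated by one move, $h_i\mapsto h_i-h_j$. Unit $i$ is identifiable unless there is another unit $j$ such that every unit crossing $j$ also crosses $i$ (Theorem 1).
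2. The model can be learned up to this ambiguity in polynomial time, at the rate $n^{-1/2}$ with polynomial constants (Theorems 2 and 3).
3. If the hidden states are described by clauses of length three, then finding any binary factorization is NP-hard, even without noise (Theorem 4).

The algorithm uses fourth moments to find subspaces on which the tensor of [12] is orthogonally decomposable. It then assembles the hidden units from the eigenpairs in these subspaces.

Finding hidden coordinates through a Lie algebra of symmetries is an idea of Kayal [14]; see [13] for ideals and [4] for related noise-tolerant methods. The algebra that we meet is a symmetric analogue of one computed by Dani and Mainkar [6]. In general it determines the coordinates only up to a continuous group, and our main work is to choose binary coordinates that are consistent with each other. Theorem 1 also classifies the affine equivalences between solution sets of 2-CNF formulas. Earlier results of this type treat the order and chain polytopes of a poset [10] and stable set polytopes of bipartite graphs [8].

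**Paper outline.** Section 2 gives the combinatorial background. Section 3 treats identifiability and recovery from exact moments, and Section 4 treats noisy samples and longer clauses. Section 5 gives examples. The appendices contain the proofs.

## 2 Preliminaries

**Notation.** Write $z=b+W^\top h$ for the signal. Its law and the law of $x$ determine each other. We identify a set with its indicator function and write $\bar a$ for the complement of $a$. A function *splits* a set if it is not constant on it. A *2-clause* forbids one pair of values of two coordinates, and a 2-CNF formula is a conjunction of 2-clauses.

**Crossing and domination.** The *crossing graph* $G$ of a subset of $\{0,1\}^d$ joins $i$ and $j$ when these coordinates take all four pairs of values on the subset. The crossing graph of $P_h$ is that of its support. Let $N(i)$ be the set of neighbors of $i$, so that $i\notin N(i)$.

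**Definition 1.** We write $j\preceq i$ if $N(j)\subseteq N(i)$. Units with equal neighborhoods are *twins*.

We will use the following fact:

$$j\preceq i\ \text{ and }\ k\preceq i\quad\Longrightarrow\quad j\text{ and }k\text{ do not cross}. \tag{2}$$

Indeed, $k\in N(j)\subseteq N(i)$ would give $i\in N(k)\subseteq N(i)$.

**Solution sets of 2-CNF formulas.** The next lemma is standard in the theory of median graphs [2]. We include its short proof.

**Lemma 1.** *Let $Z\subseteq\{0,1\}^d$ be the solution set of a 2-CNF formula. Suppose that no coordinate is constant on $Z$, and no two are equal or complementary. Then:*

*(a) $|Z|$ is the number of cliques of its crossing graph, including the empty clique.*

*(b) For each clique $J$, the set $Z$ contains a $J$-cube, that is, $2^{|J|}$ points that agree outside $J$.*

*(c) The monomials $\prod_{j\in J}h_j$, over all cliques $J$, are linearly independent on $Z$.*

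We call an $\{i\}$-cube an *$i$-edge*.

## 3 Learning in the noiseless case

In this section the law of $z$ is given exactly. The algorithm uses only its first four moments.

**Non-degeneracy condition.** We assume:

> **(Q)** The functions $1$, $h_i$ for $1\le i\le d$, and $h_ih_j$ for $ij\in G$ are linearly independent in $L^2(P_h)$.

Call these functions the *standard monomials*, and let $\gamma>0$ be the least eigenvalue of their Gram matrix.

By Lemma 1, (Q) holds whenever the support is the solution set of a 2-CNF formula, once constant, repeated and complementary units are removed. It also holds for every support that is closed under switching units off (Lemma 7). Constraints on more than two units are allowed if they create no further quadratic relation.

**Frames.** Let $S$ be the set of points $b+W^\top h$, where $h\in\{0,1\}^d$ satisfies every 2-clause that holds almost surely. We call its points *states*. Let $L$ be the $(d+1)$-dimensional space of affine functions on $S$, with inner product $\mathbb E[f(z)f'(z)]$.

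**Definition 2.** A *frame* is a list $f=(f_1,\dots,f_d)$ of $\{0,1\}$-valued functions such that $1,f_1,\dots,f_d$ is a basis of $L$ and $f(S)$ is the solution set of a 2-CNF formula. The *sides* of unit $i$ are the subsets $f_i$ and $1-f_i$ of $S$. We identify frames that differ by reordering or complementing units.

Each frame has its own crossing graph, that of $f(S)$. For a set $J$ of its units, put $L_J=\operatorname{span}\{1,f_j:j\in J\}$.

**Proposition 1.** *Under (Q), a polynomial of degree at most two vanishes at $z$ almost surely if and only if it vanishes on $S$. The models that satisfy (Q) and give the same law of $z$ are exactly those whose hidden units form a frame.*

Identifiability within (Q) therefore amounts to describing all frames. Other binary factorizations may exist, but their units obey a quadratic relation that pairwise constraints do not explain.

**Slides.** Let $j\preceq i$ be distinct units of a frame. By (2), some side $a$ of $j$ is contained in some side $c$ of $i$.

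**Definition 3.** If no side lies strictly between $a$ and $c$, then replacing $c$ by $c\setminus a$ is a *slide*.

If the sides are $f_j\le f_i$, with weight vectors $w_j$ and $w_i$, a slide is the rewriting

$$f_iw_i+f_jw_j=(f_i-f_j)w_i+f_j(w_i+w_j).$$

The same rewriting is known in sparse autoencoders as feature absorption [5].

**Lemma 2.** *(a) A slide produces a frame with the same crossing graph, and is undone by a slide.*

*(b) Let $a\subset c$ be sides of distinct units $j\preceq i$. Replacing every side $e$ with $a\subsetneq e\subseteq c$ by $e\setminus a$ is a sequence of slides. Every unit $k$ that it changes satisfies $j\preceq k$.*

**Theorem 1.** *Under (Q), any two frames are connected by slides. Moreover, among models satisfying (Q):*

*(i) The crossing graph is identifiable up to isomorphism.*

*(ii) The unit $h_i$ belongs to every frame if and only if no $j\ne i$ satisfies $N(j)\subseteq N(i)$. Thus $(b,W)$ is identifiable, up to reordering and complementing units, if and only if no neighborhood in $G$ is contained in another.*

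*(iii) Among models in which $b=0$ and every non-crossing pair is exclusive, $W$ is always identifiable up to the order of its rows.*

We derive Theorem 1 from the correctness of the algorithm.

**Algorithm outline.** Call a set $D$ of binary functions *extendable* if it is part of a frame reachable from $h$ by slides, and is downward closed under $\preceq$ in that frame. We start from $D=\emptyset$. Each round enlarges $D$ by one twin class. It first computes a categorical subspace, then finds its atoms, and finally merges some of them.

**Computing a categorical subspace.** Let $\mu$ and $\Sigma$ be the mean and covariance of $z$. Choose $K\in\mathbb R^{m\times d}$ with columns in the range of $\Sigma$ and $K^\top\Sigma K=I_d$. Put $y=K^\top(z-\mu)$. Each unit of a frame has the form $f_i=p_i+v_i^\top y$.

For a symmetric matrix $B$, the squared $L^2$ distance from $y^\top By$ to $L$ is

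$$q(B)=\mathbb E(y^\top By)^2-(\operatorname{tr}B)^2-\big\|\mathbb E[(y^\top By)\,y]\big\|^2. \tag{3}$$

Let $\mathcal Q$ be the kernel of $q$, and let $U=\operatorname{span}\{v_j:j\in D\}$. We solve four linear systems in turn:

$$
\begin{aligned}
\mathfrak g&=\{g\in\mathbb R^{d\times d}: gU=0,\ \ gB+Bg^\top\in\mathcal Q\text{ for all }B\in\mathcal Q\},\\
\mathfrak n&=\{g\in\mathfrak g:\operatorname{tr}(gg')=0\text{ for all }g'\in\mathfrak g\},\\
M&=\{v\in U^\perp: gv\in U\text{ for all }g\in\mathfrak n\},\\
\mathfrak c&=\{Y=\Pi Y\Pi: Y\text{ commutes with }\Pi g\Pi\text{ for all }g\in\mathfrak g\}.
\end{aligned} \tag{4}
$$

Here $\Pi$ is the orthogonal projector onto $M$. Draw a standard Gaussian $Y\in\mathfrak c$, and let $F$ be the eigenspace of its eigenvalue of largest modulus. Set

$$A=\operatorname{span}\{1,\ (gv)^\top y: g\in\mathfrak g,\ v\in F\}. \tag{5}$$

**Lemma 3.** *Let $D$ be a proper, downward closed subset of a frame. With probability one, $A=L_{J\cup T}$, where $T$ is a twin class that is minimal outside $D$ and $J=\{j\in D:j\preceq T\}$.*

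**Computing the tensor eigenpairs.** By (2), no two units of $J\cup T$ cross, so their products lie in $A$. Hence $A$ is an algebra. It is spanned by the indicators of a partition of $S$ into $|J|+|T|+1$ sets, its *atoms*. In other words, $A$ consists of the functions of one categorical variable.

The whitened tensor of [12], formed from $(1,z)$, is the trilinear form $\mathcal W(f,f',f'')=\mathbb E[ff'f'']$ on $L$. Its restriction to $A$ has the orthogonal decomposition

$$\mathcal W|_A=\sum_{\text{atoms }\alpha}\lambda_\alpha u_\alpha^{\otimes3},\qquad \lambda_\alpha=(\mathbb E\alpha)^{-1/2},\quad u_\alpha=\lambda_\alpha\alpha. \tag{6}$$

As in [1, 11], we draw a standard Gaussian $\phi\in A$ and diagonalize $\mathcal W|_A(\cdot,\cdot,\phi)$. Each unit eigenvector $u$ gives the atom $u/\mathcal W(u,u,u)$.

**Merging.** The atoms are binary, but they need not fit into a frame with $D$. Call an atom a *core atom* if it is not in $L_D$, and call the sides of the units in $D$ *known*. For a core atom $\alpha$, define

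$$\alpha^+=\alpha\ \cup\ \bigcup\{e: e\text{ is a known side that meets }\alpha\text{ and no other core atom}\}. \tag{7}$$

**Lemma 4.** *Let $D$ be extendable and let $A$ be as in Lemma 3. There are $|T|+1$ core atoms, and each $\alpha^+$ is a union of atoms. For any core atom $\alpha_0$, the set $D\cup\{\alpha^+:\alpha\ne\alpha_0\}$ is extendable.*

By Proposition 1, an atom $\beta$ meets a side $e$ exactly when $\mathbb E[\beta e]>0$. We can therefore compute $\alpha^+$ by adding to $\alpha$ the other atoms that meet one of the sides in (7).

> **Algorithm 1: Recover a frame from exact moments**
>
> 1. Compute $\mu$, $K$ and $\mathcal Q$. Set $D=\emptyset$.
> 2. While $|D|<d$:
>    - compute $A$ by (4) and (5), and its atoms by (6);
>    - choose a core atom $\alpha_0$;
>    - add $\alpha^+$ to $D$ for every other core atom $\alpha$.
> 3. Write the units in $D$ as $p+V^\top y$. Return $W'=(KV)^\dagger$ and $b'=\mu-W'^\top p$.

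**Theorem 2.** *Under (Q), with probability one, Algorithm 1 stops after at most $d$ rounds and returns the parameters of a frame reachable from $h$ by slides. In the setting of Theorem 1(iii), it returns $W$ itself, up to row order, if $\alpha_0$ is always the atom that equals one at $z=0$.*

## 4 Learning in the presence of noise

Let $\Lambda\ge2$ be a known upper bound on $m$, $\|b\|$, $\|W\|$, $\|W^\dagger\|$ and $1/\gamma$. We make no assumption on the probabilities of individual states, all of which may be exponentially small.

**Stability of one round.** For a multi-index $\kappa$, we estimate $\mathbb E z^\kappa$ by the sample mean of

$$\prod_{l=1}^m\sigma^{\kappa_l}\mathrm{He}_{\kappa_l}(x_l/\sigma). \tag{8}$$

Here $\mathrm{He}_k$ is the monic Hermite polynomial, and (8) is read as $x^\kappa$ when $\sigma=0$. Kernels are computed by discarding eigenvalues below fixed negative powers of $\Lambda$. Tests for zero use thresholds of the same kind.

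**Lemma 5.** *There is an absolute constant $C_1$ with the following property. Suppose that the first four moments of $y$ and the units of an extendable set $D$ are known to accuracy $\eta\le\Lambda^{-C_1}$. Then, with probability at least $1-1/(100d)$, one round returns the new units of an exact round to accuracy $\Lambda^{C_1}\eta$.*

**Polishing.** Applying Lemma 5 for $d$ rounds would lose a factor $\Lambda^{C_1d}$. To prevent this, we correct each new unit before using it. Define

$$\Phi(f)=\mathbb E[\psi]+\mathbb E[\psi y]^\top y,\qquad \psi=3f^2-2f^3. \tag{9}$$

This is McWeeny's purification map [17], followed by orthogonal projection onto $L$. It uses only four moments.

**Lemma 6.** *If $f^*\in L$ is binary and $f\in L$ satisfies $\|f-f^*\|\le1$, then*

$$\|\Phi(f)-f^*\|\le5(1+d/\gamma)\,\|f-f^*\|^2.$$

Every binary function is thus a quadratically attracting fixed point. No analogue of the Newton-stability condition (II) of [12] is needed.

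> **Algorithm 2: Estimate a frame from noisy samples**
>
> 1. Estimate the first four moments of $z$ by (8).
> 2. Run Algorithm 1 with these moments, using thresholds.
> 3. In each round, apply the empirical version of $\Phi$ once to each new unit before adding it to $D$.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds under (Q). Let $0<\varepsilon\le1$ and*

$$n\ge\Lambda^C(1+\sigma)^8\varepsilon^{-2}.$$

*With probability at least $0.9$, the output of Algorithm 2 satisfies $\|\hat W-W'\|_F+\|\hat b-b'\|\le\varepsilon$ for the parameters $(b',W')$ of some frame. In the setting of Theorem 1(iii), the rule of Theorem 2 gives $W'=W$ up to row order.*

Three moments cannot suffice for this theorem. For independent fair bits and $W=I$, rotating the cube about its center changes none of them.

**Runtime.** The moments take $O(nm^4)$ operations. After whitening, each round forms and diagonalizes a constant number of matrices of order $O(d^2)$. The runtime is polynomial in $n$, $m$ and $\log(\Lambda/\varepsilon)$.

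Without noise, no conditioning assumption is needed. Let $X=b\mathbf 1^\top+W^\top H$ be a rational data matrix whose empirical hidden law satisfies (Q). By Cramer's rule, we can take $\log\Lambda$ polynomial in the length of $X$. Run Algorithm 2 on the exact empirical moments with polynomially many bits, and round the units at the data points. This gives an exact binary factorization in randomized polynomial time.

**Longer clauses.** The last conclusion fails for clauses of length three, unless $\mathrm{NP}=\mathrm{RP}$.

**Theorem 4.** *The following problem is NP-hard. The input is an integer matrix $X\in\mathbb Z^{d\times n}$ whose columns affinely span $\mathbb R^d$. It is promised that $X=W^\top H$, where the columns of $H$ list the solutions of a 3-CNF formula. The task is to find any factorization $X=b'\mathbf 1^\top+W'^\top H'$ with $H'\in\{0,1\}^{d\times n}$.*

## 5 Examples

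**The two classical cases.** If all pairs cross, (Q) is the Schur independence condition of [15], and the frame is unique. If no pair crosses, $S$ consists of $d+1$ affinely independent means. Then $A=L$, and Algorithm 1 reduces to one orthogonal tensor decomposition.

**A square pyramid.** Let $h_1$ and $h_2$ cross, and let $h_3$ exclude both. The five states are the vertices of a square pyramid. Here $3\preceq1$ and $3\preceq2$, and there are four frames,

$$(h_1+\epsilon_1h_3,\ h_2+\epsilon_2h_3,\ h_3),\qquad\epsilon_1,\epsilon_2\in\{0,1\}.$$

The third weight vector may be any of the four edges leading to the apex.

**An identifiable hierarchy.** Let $h_3$ and $h_4$ each require both $h_1$ and $h_2$, and let all seven allowed states occur. Rigidity fails, since $h_1-h_3$ is binary. The crossing graph consists of the edges $12$ and $34$, so the frame is nevertheless unique. More generally, the frame is unique whenever the graph of non-crossing pairs is triangle-free with minimum degree at least two.

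**Downward closed supports.** Suppose that switching a unit off always leaves a possible state. Then every non-crossing pair is exclusive, and the next lemma controls $\gamma$.

**Lemma 7.** *Suppose that $P_h(h-e_i)\ge\theta P_h(h)$ whenever $h_i=1$, where $0<\theta\le1$. Suppose also that every $\mathbb Eh_i$ and every nonzero $\mathbb Eh_ih_j$ is at least $\tau>0$. Then (Q) holds with $\gamma=\Omega(\theta^2\tau/d^4)$.*

For example, let $b=0$ and let $h$ be a uniformly random independent set of an unknown graph of maximum degree $\Delta$. We can take $\theta=1$ and $\tau=2^{-2\Delta-2}$. For fixed $\Delta$, every state has exponentially small probability. Theorem 3 still recovers any well-conditioned $W$ with polynomial time and sample size.

## A Proof of Lemma 1

Complementing coordinates does not affect (a) or (b), so assume $0\in Z$. The sets $a_i=\{h\in Z:h_i=1\}$ are nonempty and distinct. The 2-clauses valid on $Z$ are the exclusions $a_i\cap a_j=\emptyset$ and the implications $a_i\subset a_j$. The points of $Z$ therefore correspond to the subfamilies of $\{a_i\}$ that are pairwise intersecting and upward closed under inclusion.

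Such a family is determined by its minimal members. Any two of these intersect, are incomparable, and both miss $0$, so they cross. Conversely, the upward closure of a clique $J$ is pairwise intersecting and has $J$ as its set of minimal members. This proves (a). Deleting any subset of the minimal members leaves a family of the same kind, which proves (b).

For (c), suppose that a nontrivial combination vanishes on $Z$, and let $J$ be a maximal set with nonzero coefficient. The alternating sum of the combination over a $J$-cube equals that coefficient up to sign, a contradiction. ∎

## B Proof of Proposition 1

The polynomials $h_i^2-h_i$ vanish on $S$. So does the indicator of each forbidden pair of values, which equals $\pm h_ih_j$ plus an affine function with integer coefficients. These relations reduce every polynomial of degree at most two in $h$ to a combination of standard monomials. The reduction preserves values on $S$ and preserves integrality of coefficients.

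By (Q), a polynomial that vanishes almost surely reduces to zero, so it vanishes on $S$. The converse holds because $S$ contains the support. The relations above, together with the equations of the affine hull, define $S$. Hence $S$ is determined by the law of $z$. Any other model with this law that satisfies (Q) has the same $S$, and its units form a frame.

Conversely, let $f$ be a frame. Then $z=b'+W'^\top f(z)$ on $S$, with $W'$ of rank $d$. A product of two sides is quadratic, so it vanishes almost surely exactly when it vanishes on $S$. The law of $f(z)$ thus has the crossing graph of $f(S)$. Its standard monomials are independent on $S$ by Lemma 1(c), and hence in $L^2$. ∎

## C Proof of Lemma 2

(a) Put $c'=c\setminus a$. The new functions are binary and, together with $1$, form a basis of $L$. We first show that their crossing graph $G'$ is contained in $G$.

The new unit $i$ does not cross $j$. Let $k\notin N(i)$ be a third unit, so that also $k\notin N(j)$. Some side $e$ of $k$ satisfies $c\subset e$ or $e\subset c$. In the first case $c'\subset e$. In the second, $a$ and $e$ both miss $\bar c$, so they are nested or disjoint. The inclusion $a\subset e$ is excluded by Definition 3. If $e\subset a$, then $e\cap c'=\emptyset$. If $e\cap a=\emptyset$, then $e\subset c'$. In every case $k$ does not cross the new unit $i$.

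Let $Z$ be the solution set of all 2-clauses valid on the new image of $S$. Its crossing graph is $G'$. By Lemma 1(a),

$$|S|\le|Z|=\#\{\text{cliques of }G'\}\le\#\{\text{cliques of }G\}=|S|.$$

So the new image equals $Z$, and $G'=G$.

To undo the slide, use the sides $a\subset\overline{c'}=\bar c\cup a$. A side strictly between them would split both $c$ and $\bar c$. Its unit would cross the old unit $i$ but not the new one, contradicting $G'=G$.

(b) Let $a\subsetneq e\subseteq c$, where $e$ is a side of $k$. Every unit in $N(j)\subseteq N(i)$ splits both $a\subset e$ and $\bar c\subseteq\bar e$. Hence $j\preceq k$.

Take a minimal such $e$ and perform the slide. Neither new side of $k$ lies between $a$ and $c$, since one misses $a$ and the other contains $\bar c$. Repeat until $c$ has been treated. ∎

## D Proof of Lemma 3

By Proposition 1, the frame satisfies (Q). Identify symmetric matrices with quadratic forms in the variables $t_i=v_i^\top y$. Then

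$$\mathcal Q=\operatorname{span}\{t_it_k:k\notin N(i)\},$$

where $k=i$ is allowed. Let $E_{ji}$ send $v_i$ to $v_j$ and the other basis vectors to zero. For $g=\sum g_{ji}E_{ji}$, the map $B\mapsto gB+Bg^\top$ is the derivation with $t_i\mapsto\sum_jg_{ji}t_j$.

If $j\not\preceq i$, choose $k\in N(j)\setminus N(i)$. Then $t_it_k\in\mathcal Q$, and the forbidden monomial $t_jt_k$ appears in its image with coefficient $g_{ji}$, or $2g_{ji}$ if $k=i$. So $g_{ji}=0$ for $g\in\mathfrak g$. If $j\preceq i$, then $E_{ji}$ sends each $t_it_k\in\mathcal Q$ to a multiple of $t_jt_k\in\mathcal Q$, and kills the monomials without $t_i$. Adding the condition $gU=0$ gives

$$\mathfrak g=\operatorname{span}\{E_{ji}: i\notin D,\ j\preceq i\}.$$

We have $\operatorname{tr}(gE_{ij})=g_{ji}$. Both $E_{ji}$ and $E_{ij}$ lie in $\mathfrak g$ exactly when $i$ and $j$ are twins outside $D$, possibly equal. Therefore

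$$\mathfrak n=\operatorname{span}\{E_{ji}:i\notin D,\ N(j)\subsetneq N(i)\}.$$

It follows that $\mathfrak nv\subseteq U$ exactly when $v$ has zero coefficient on each $v_i$ with $i$ outside $D$ and not minimal there. Let $\tilde v_i$ be the orthogonal projection of $v_i$ onto $U^\perp$. Then $M$ has the basis $\{\tilde v_i:i\text{ minimal outside }D\}$.

For such an $i$, every $j\preceq i$ is in $D$ or is a twin of $i$. In this basis, the matrices $\Pi g\Pi$ are thus all the block diagonal matrices with one block for each minimal twin class. Commuting with the diagonal matrix units forces $Y$ to be diagonal. Commuting with the remaining matrix units forces $Y_{ii}=Y_{jj}$ for twins. Hence

$$\mathfrak c=\Big\{\sum_Tc_T\Pi_T\Big\},$$

where $\Pi_T$ is the projector onto the block $T$ along the other blocks and $M^\perp$.

Almost surely the numbers $|c_T|$ are distinct and nonzero. Then $F=\operatorname{span}\{\tilde v_i:i\in T\}$ for one class $T$. Since $g\tilde v_i=gv_i$ for $g\in\mathfrak g$, the span of $\mathfrak gF$ is $\operatorname{span}\{v_j:j\preceq T\}$. ∎

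## E Proof of Lemma 4

Fix a frame in which $D$ is downward closed and which is reachable from $h$. Call the $|T|+1$ atoms of the algebra $L_T$ *cells*.

*Step 1: far sides.* Let $k\in D$ be a unit that does not cross the units of $T$. Each $i\in T$ splits exactly one side of $k$. It cannot split both, and it splits at least one by linear independence.

This side is the same for all $i\in T$. Otherwise each side of $k$ would contain a side of a unit of $T$. Every unit crossing $T$ would then cross $k$, giving $T\preceq k$. This is impossible because $D$ is downward closed.

Call the other side of $k$ its *far side* $a_k$. It lies in a single cell. For $i\in T$, every $i$-edge avoids all far sides, because $f_k$ is constant on the edge and $f_i$ is not. So the far sides of two non-crossing units are nested or disjoint. This applies in particular when one of the two units is in $J$, since $N(j)\subseteq N(T)$ for $j\in J$.

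*Step 2: core atoms.* Call the maximal sets among $\{a_j:j\in J\}$ *branches*. They are disjoint, and the complement $R$ of their union is an atom of $L_J$.

The other $|J|$ atoms of $L_J$ lie in branches. They are not split by $T$, so they are atoms of $A$. The remaining $|T|+1$ atoms of $A$ must be the intersections of $R$ with the $|T|+1$ cells. Since $A\cap L_D=L_J$, these are exactly the core atoms. The cell containing a core atom $\alpha$, written $\operatorname{cell}(\alpha)$, is the union of $\alpha$ and some branches.

*Step 3: the sets $\alpha^+$.* A far side meets at most one core atom. Fix $i\in T$. Any other known side contains an $i$-edge. This follows from Step 1 if its unit does not cross $i$, and from Lemma 1(b) if it does. The two ends of that edge lie in different core atoms. Thus

$$\text{a known side is far}\iff\text{it meets at most one core atom}. \tag{10}$$

Call a branch *tied* if it is strictly contained in a far side, and *free* otherwise. We claim that

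$$\alpha^+=\operatorname{cell}(\alpha)\setminus\bigcup\{\text{free branches}\}. \tag{11}$$

A far side $e$ that meets $\alpha$ lies in $\operatorname{cell}(\alpha)$. If $e$ also meets a branch, the two are nested by Step 1. As $e$ meets $R$, it strictly contains the branch, which is therefore tied. This proves the inclusion $\subseteq$.

Conversely, let a branch $a_j\subset\operatorname{cell}(\alpha)$ be strictly contained in a far side $e$. Then $e\subseteq\operatorname{cell}(\alpha)$. Take a $j$-edge. One end lies in $a_j$, so the other lies in $e$ and in no branch. Hence $e$ meets $\alpha$, and $a_j\subset\alpha^+$. This proves (11), and shows that $\alpha^+$ is a union of atoms.

*Step 4: slides.* For $i\in T$, let $c_i$ be the side disjoint from $\operatorname{cell}(\alpha_0)$. These sides are nested or disjoint. Suppose that $c_j\subsetneq c_i$ for some $i,j\in T$, and choose such a pair with no third $c_l$ between them. Apply Lemma 2(b) to $c_j\subset c_i$.

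Every changed unit $k$ satisfies $T\preceq k$, so it is not in $D$. The only changed unit of $T$ is $i$. The space $L_T$, and hence the cells, stay the same, while $\sum_{l\in T}|c_l|$ decreases. After finitely many such steps, the $c_i$ are disjoint. They are then the cells other than $\operatorname{cell}(\alpha_0)$.

Next take, one at a time, each free branch $a\subset\operatorname{cell}(\alpha)$ with $\alpha\ne\alpha_0$. Apply Lemma 2(b) to $a$ and the current side $c_i\subseteq\operatorname{cell}(\alpha)$. A known side $e$ with $a\subsetneq e\subseteq c_i$ would be far by (10), which is impossible because $a$ is free. No other unit of $T$ has a side inside $c_i$. Within $D\cup T$, the only effect is therefore to remove $a$ from $c_i$.

By (11), the final frame contains $D$ and has the sets $\alpha^+$, $\alpha\ne\alpha_0$, as its class $T$. Slides preserve the crossing graph, so $D\cup T$ is downward closed in it. ∎

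## F Proofs of Theorems 1 and 2

By Lemmas 3 and 4, $D$ stays extendable and grows in every round. It ends as a frame $f=p+V^\top y$ reachable from $h$. The weight matrix $W'$ of this frame satisfies $z-\mu=W'^\top(f-p)$, so $W'KV=I_d$. The columns of $KV$ lie in the row space of $W'$. Hence $W'=(KV)^\dagger$.

In the setting of Theorem 1(iii), $0$ is a state. Suppose inductively that $D$ consists of true units. The atoms of $A$ are the $h_j$ with $j\in J\cup T$, together with the core atom $1-\sum_{j\in J\cup T}h_j$, which contains $0$. The other core atoms are the $h_i$ with $i\in T$. Each equals its own cell, so (11) gives $h_i^+=h_i$. This proves Theorem 2.

The algorithm depends only on the law of $z$, and by Proposition 1 any frame can serve as the true hidden vector. There are finitely many frames, so almost surely the output is reachable from all of them. Slides are reversible, so any two frames are connected. Part (i) follows from Lemma 2(a), and part (iii) follows from the second statement of Theorem 2.

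For (ii), if no $j\ne i$ satisfies $j\preceq i$, then no sequence of slides changes $h_i$. If such a $j$ exists, apply Lemma 2(b). Each unit of the resulting frame is either an old unit other than $i$, or has a side $e-a$ that involves two distinct old units. By linear independence, none of them is $h_i$ or $1-h_i$. ∎

## G Proof of Lemma 5

Call a quantity *bounded* if it is at most $\Lambda^{O(1)}$, and *non-negligible* if it is at least $\Lambda^{-O(1)}$. All implied constants are absolute.

*All frames are well conditioned.* For the true frame, $V^\top V=\operatorname{Cov}(h)$ has eigenvalues in $[\gamma,d]$. In any frame, taking differences along edges shows that a binary function in $L$ has coefficients in $\{0,\pm1\}$ on the units. Its constant term is then an integer. The changes of basis between the vectors $v_i$ of two frames thus have entries in $\{0,\pm1\}$, in both directions.

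So $\|V\|$ and $\|V^{-1}\|$ are bounded for every frame, however many slides lead to it. The vectors $\tilde v_i$, $i\notin D$, have least singular value at least that of $V$. We may therefore measure distances in the bases of Appendix D, at the cost of bounded factors. The projector onto $U$ is computed with error $\Lambda^{O(1)}\eta$.

*The kernels.* Write $B=V\beta V^\top$ in the true frame. After subtracting any affine function from $y^\top By$, its standard form has coefficient $2\beta_{ij}$ on $h_ih_j$ for $ij\in G$. Hence

$$q(B)\ge4\gamma\sum_{ij\in G}\beta_{ij}^2,$$

and the least nonzero eigenvalue of $q$ is non-negligible.

Consider next the four spaces in (4), and the space

$$(\mathfrak gF)^\perp=\{w:g^\top w\in F^\perp\text{ for all }g\in\mathfrak g\}.$$

Each is defined by at most two conditions of the form "$\ell(t,a)\in\mathcal Y$ for all $a\in\mathcal X$", with $\ell$ bilinear and $\mathcal X,\mathcal Y$ already computed. It is the kernel of the sum of the corresponding forms

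$$t\longmapsto\sum_a\operatorname{dist}(\ell(t,a),\mathcal Y)^2,$$

where $a$ runs over an orthonormal basis of $\mathcal X$. The matrix of this form is a polynomial of constant degree in the projectors onto earlier spaces.

Its least nonzero eigenvalue is non-negligible. The conditions $g\in\mathfrak g$, $v\in U^\perp$ and $Y=\Pi Y\Pi$ are measured directly by orthogonal projectors. By Appendix D, the remaining defining equations set the following quantities to zero. Each appears, up to a factor of two, as a forbidden coordinate of $\ell(t,a)$ for a basis element $a$.

| Space | Quantity | Where it appears |
|---|---|---|
| $\mathfrak g$ | $g_{ji}$, for $i\in D$ or $j\not\preceq i$ | $gv_i$, or the image of $t_it_k$ |
| $\mathfrak n$ | $g_{ji}$, for twins outside $D$ | $\operatorname{tr}(gE_{ij})$ |
| $M$ | coefficient of $v_i$, for $i\notin D$ not minimal | $E_{ji}v$, with $j\notin D$ strictly below $i$ |
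| $\mathfrak c$ | $Y_{ij}$ for $i\ne j$, and $Y_{ii}-Y_{jj}$ for twins | commutators with matrix units |
| $(\mathfrak gF)^\perp$ | $w^\top v_j$, for $j\preceq T$ | $w^\top E_{ji}\tilde v_i$, with $i\in T$ |

By the Weyl and Davis–Kahan inequalities, thresholding finds each kernel with the correct dimension and multiplies the error by a bounded factor.

*The random eigenproblems.* Generate $Y$ and $\phi$ by projecting standard Gaussians from the ambient spaces, and use the same Gaussians in the exact and perturbed runs.

Each functional $c_T$ or $c_T\pm c_{T'}$, with $T'\ne T$, equals one at $\Pi_T$, which has bounded norm. Its value at $Y$ is therefore Gaussian with non-negligible variance. The eigenvalues of $\mathcal W|_A(\cdot,\cdot,\phi)$ are independent Gaussians with variances $1/\mathbb E\alpha\ge1$. A union bound shows that, with probability at least $1-1/(100d)$:

- the ambient Gaussians have bounded norm;
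- the numbers $|c_T|$ are non-negligibly separated from each other and from zero;
- so are the eigenvalues of $\mathcal W|_A(\cdot,\cdot,\phi)$.

The matrix $Y$ has an eigenbasis with bounded condition number. By the Bauer–Fike theorem and continuity of eigenvalues, its dominant eigenvalue $c_T$ is found with a bounded loss of accuracy. Then $F$ is the kernel of $(Y-c_TI)^\top(Y-c_TI)$, whose least nonzero eigenvalue is non-negligible. The atoms come from a symmetric eigenproblem with non-negligible gaps, followed by division by a number of modulus at least one.

*The discrete decisions.* An atom outside $L_D$ has coefficient $\pm1$ on some unit outside $D$, so its distance from $L_D$ is non-negligible. For an atom $\beta$ and a known side $e$, the standard form of $\beta e$ has integer coefficients. Hence $\mathbb E[\beta e]=\mathbb E[(\beta e)^2]$ is either zero or at least $\gamma$. All tests are therefore decided correctly.

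A round has a constant number of these stages. A sufficiently large $C_1$ covers their total loss and keeps every error below its threshold. ∎

## H Proofs of Lemma 6 and Theorem 3

Put $\Delta=f-f^*$. Since $f^*$ is binary,

$$3f^2-2f^3=f^*+3(1-2f^*)\Delta^2-2\Delta^3.$$

On $S$ we have $\|y\|^2\le d/\gamma$, so $|\Delta|\le(1+d/\gamma)^{1/2}\|\Delta\|$ pointwise. The last two terms thus have total $L^2$ norm at most $5(1+d/\gamma)\|\Delta\|^2$. Projection onto $L$ fixes $f^*$ and does not increase norms. This proves Lemma 6.

For $|\kappa|\le4$, the statistic (8) has conditional mean $z^\kappa$ given $z$, and variance at most $\Lambda^{O(1)}(1+\sigma)^8$. By Chebyshev's inequality and a union bound, with probability at least $0.95$ all moment errors are at most $\Lambda^{O(1)}(1+\sigma)^4/\sqrt n$. Condition on this event.

The nonzero eigenvalues of $\Sigma$ lie in $[\Lambda^{-3},\Lambda^3]$, so thresholding finds $d$. Let $\hat K$ be the empirical whitening matrix and $P$ the orthogonal projector onto the range of $\Sigma$. Then $K=P\hat K(\hat K^\top\Sigma\hat K)^{-1/2}$ is an exact whitening matrix. Relative to this $K$, the errors in $\hat K$, $\hat\mu$ and the whitened moments are at most

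$$\delta=\Lambda^{O(1)}(1+\sigma)^4/\sqrt n.$$

On functions of norm at most two, the empirical version of $\Phi$ has error at most $\Lambda^{C_0}\delta$, for an absolute constant $C_0\geq0$.

Put $\eta=2\Lambda^{C_0}\delta$. We claim that every unit added to $D$ has error at most $\eta$. If this holds before a round, Lemma 5 gives new units with error $\Lambda^{C_1}\eta$. By Lemma 6, their error after polishing is at most

$$5(1+\Lambda^2)\Lambda^{2C_1}\eta^2+\eta/2\le\eta,$$

provided that $C$ is large enough. The rule in Theorem 2 evaluates a binary function at the bounded point $y=-K^\top\mu$, so it is also applied correctly.

All rounds succeed with probability at least $0.99$. The final pseudo-inverse loses a factor $\Lambda^{O(1)}$. Increasing $C$ once more makes the total error at most $\varepsilon$. ∎

## I Proof of Theorem 4

It is NP-complete to decide whether a 3-uniform hypergraph has a 2-coloring with no monochromatic edge [16]. Finding such a coloring when one exists is therefore NP-hard.

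Given a hypergraph on $k$ vertices, make a list of tests $(s_t,\ell_t)\in\{0,1\}^k\times\mathbb Z$, indexed by $1\le t<\nu$. The list contains $(e_j,1)$ for each vertex $j$ and $(\mathbf 1_E,2)$ for each edge $E$. A vector $u\in\mathbb R^k$ is a proper $\{0,1\}$-coloring exactly when

$$\ell_t-u^\top s_t\in\{0,1\}\quad\text{for all }t. \tag{12}$$

For $0\le\rho\le\nu$, let $r(\rho)\in\{0,1\}^\nu$ have ones in exactly its first $\rho$ places. Put $d=2\nu+k+1$. The matrix $X$ has two kinds of columns:

- blank columns $(r(\rho),r(\rho'),0,\epsilon)$ with $\epsilon\in\{0,1\}$, where $\rho'<\rho$ or $\rho=\rho'\in\{0,\nu\}$;
- test columns $(r(t),r(t),s_t,\ell_t)$ with $1\le t<\nu$.

Write a general point as $(r,r',s,x_d)$. The blank columns with $\epsilon=0$ affinely span $\{s=0,x_d=0\}$, as one sees from those with $\rho'=0$ or $\rho=\nu$. The remaining columns complete this to all of $\mathbb R^d$.

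Suppose that $u$ is a proper coloring. Replacing $x_d$ by $\epsilon=x_d-u^\top s$ is an invertible linear map that turns $X$ into a binary matrix $H$. The columns of $H$ are the solutions of the following clauses:

- $r_{t+1}\Rightarrow r_t$, $\ r'_{t+1}\Rightarrow r'_t$ and $r'_t\Rightarrow r_t$;
- $s_j\Rightarrow r_1$, $\ s_j\Rightarrow\neg r_\nu$ and $(s_j\wedge r_t)\Rightarrow r'_t$;
- for $1\le t<\nu$, the clauses saying that $r'_t\wedge\neg r_{t+1}$ implies each literal of the assignment $(s,\epsilon)=(s_t,\ell_t-u^\top s_t)$.

The first group forces $(r,r')=(r(\rho),r(\rho'))$ with $\rho'\le\rho$. The second forces $s=0$ unless $0<\rho=\rho'<\nu$. The third fixes the remaining coordinates when $\rho=\rho'=t$. Every clause has at most three literals, so the promise holds.

Now take any binary factorization with $d$ units. Since the columns of $X$ affinely span $\mathbb R^d$, the matrix $W'$ is invertible. The units are thus affine functions of the column, and one of them has a nonzero coefficient on $x_d$. Blank columns come in pairs that differ only in $x_d$, so this coefficient is $\pm1$. After complementing the unit if necessary, the coefficient is $1$, and the unit vanishes on all blank columns with $\epsilon=0$. The unit therefore has the form $x_d-u'^\top s$. It is binary on the test columns, so $u'$ is a proper coloring by (12). ∎

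## J Proof of Lemma 7

Let $p=p_0+\sum_ip_ih_i+\sum_{ij\in G}p_{ij}h_ih_j$, and put $\omega=(\mathbb Ep^2)^{1/2}/(\theta\sqrt\tau)$. If $ij\in G$ and $h_i=h_j=1$, then

$$p_{ij}=p(h)-p(h-e_i)-p(h-e_j)+p(h-e_i-e_j).$$

Under $P_h$ conditioned on $h_i=h_j=1$, each term on the right has $L^2$ norm at most $\omega$. Hence $|p_{ij}|\le4\omega$.

If $h_i=1$, then $p_i=p(h)-p(h-e_i)-\sum_{j\in N(i)}p_{ij}h_j$. The same argument gives $|p_i|\le4d\omega$. Finally,

$$|p_0|\le|\mathbb Ep|+\sum_i|p_i|+\sum_{ij\in G}|p_{ij}|=O(d^2\omega).$$

The squared norm of the coefficient vector is therefore $O\big(d^4\,\mathbb Ep^2/(\theta^2\tau)\big)$. ∎
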